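# Spectral form factor and Thouless time of the Haar-random Floquet chain at large finite $q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spectral form factor $K(t)$ of the Floquet circuit of Chan, De Luca and Chalker, an open chain of $L$ sites of dimension $q$ coupled by Haar-random gates. The random-matrix value $K(t)=t$ is known in the limit $q\to\infty$ at fixed $L$ and $t$. We prove an estimate at finite $q$ that holds for every $L$: there is an absolute constant $C_0$ such that
$$|\ln[K(t)/t]|\le 2(L+1)(C_0t/q^2)^{t/2}\qquad\text{for } 2\le t\le q^2/(4C_0).$$
We also locate the onset of the ramp. For $q\to\infty$ at fixed $t\ge2$, one has $K(t)\to t$ if and only if $L=o(q^{2t(1-1/p)})$, where $p$ is the smallest prime factor of $t$. For $q\to\infty$ with $\ln L$ at most a small power of $q$, the ramp sets in at time $\ln L/\ln(q/2)+O(1)$. For times up to a small multiple of $q^2$, the method also controls each fixed moment of the form factor, and gives exponential decay of averaged autocorrelation functions far from the ends of the chain.

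## I. Introduction

A linear ramp in the spectral form factor is a standard signature of quantum chaos. In a system with local interactions the ramp cannot appear immediately, because distant regions need time to act as a single random matrix. The time at which they begin to do so is called the Thouless time. To determine it, one must control the form factor when both the time and the size of the system are large.

Chan, De Luca and Chalker [1] introduced a simple setting for this question: a brickwork circuit of Haar-random gates, repeated periodically in time. They showed that $K(t)\to t$ when the local dimension $q$ tends to infinity with the length $L$ and the time $t$ fixed. This limit has since been studied by field theory [2] and by Weingarten calculus [3]. It contains no Thouless time, and it does not say how large $L$ and $t$ may be at a given $q$.

There is a well-developed physical picture of long chains. In a different circuit, the random phase model, the form factor at $q=\infty$ is the partition function of a Potts chain. Domain walls between pairings of Feynman histories then give a Thouless time of order $\ln L$ [4]. Garratt and Chalker [5] studied the Haar circuit numerically at $q=2$, using a spatial transfer matrix. They found the same domain structure and, under assumptions on the leading eigenvalues, a logarithmic Thouless time. The connection with autocorrelation functions is explored in Ref. [6]. A proof of the ramp at finite $q$ is available for dual-unitary circuits, in the limit $L\to\infty$ at fixed $t$ [7]. These circuits are fine-tuned, and their ramp starts at once.

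In this paper we prove that the domain-wall picture is correct for the model of Ref. [1] at large finite $q$. The result holds for all $L$, and for times up to a fixed fraction of $q^2$, which is the Heisenberg time of one gate. It rests on two facts. First, all corrections to $K(t)=t$ cancel below order $q^{-t}$. Second, the number of diagrams of a given order is small enough that the effective expansion parameter is $\sqrt t/q$.

Several of our tools have precedents. Boundary conditions that select a pairing of histories were used in Ref. [5]. The observation that traceless tensors annihilate many Weingarten diagrams is used by Magee and de la Salle [8] to bound characters of words in Haar unitaries. Domain walls that perform random walks appear in calculations of the purity [1,9].

Section II states the results. Section III sets up the diagrammatic expansion and states the two facts above, and Sec. IV derives the main theorems from them. Section V lists what remains open. The appendices contain the proofs of the lemmas and of two extensions.

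## II. Model, observables and results

The chain has $L\ge2$ sites, each with Hilbert space $\mathbb C^q$, and $n=L-1$ gates. The gate $U_x$ acts on sites $x$ and $x+1$. The gates are independent and Haar distributed on $U(q^2)$, and $\langle\cdots\rangle$ denotes the average over them. The Floquet operator is
$$W=W_2W_1,\qquad W_1=\prod_{x\text{ odd}}U_x,\qquad W_2=\prod_{x\text{ even}}U_x .$$

### A. Spectral form factor

The form factor is $K(t)=\langle|\mathrm{Tr}\,W^t|^2\rangle$. Since $K(1)=1$ exactly, we take $t\ge2$ throughout. Let $p$ be the smallest prime factor of $t$, and put
$$\kappa=2t(1-1/p).$$
Thus $\kappa=t$ for even $t$, and $4t/3\le\kappa\le 2t-2$ for odd $t$.

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose that*
$$\varepsilon\equiv\sqrt{C_0t}/q\le 1/2 .$$
*Then there is a real number $\lambda=\lambda(t,q)$ such that, for every $L\ge2$,*
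$$K(t)=t\,\lambda^L(1+r_L),\qquad |\lambda-1|\le\varepsilon^{\kappa},\qquad |r_L|\le\varepsilon^t. \tag{1}$$

In particular $|\ln[K(t)/t]|\le2(L+1)\varepsilon^t$. The result of Ref. [1] is the case of fixed $L$ and $t$. At the other extreme, Eq. (1) gives a ramp over a time interval of order $q^2$ in chains of length $e^{aq^2}$, for a small constant $a>0$.

### B. Thouless length and Thouless time

The next theorem shows that the exponent $\kappa$ is sharp.

**Theorem 2.** *(a) For each fixed $t\ge2$ there is a positive integer $D(t)$ such that, as $q\to\infty$,*
$$\lambda=1+D(t)\,q^{-\kappa}+O_t(q^{-\kappa-1}).$$
*(b) There is an absolute constant $\theta\in(0,1/10]$ such that, as $q\to\infty$, uniformly over even $t\le q^\theta$,*
$$\lambda-1=\frac12\binom{t}{t/2}\,q^{-t}\,\big[1+O(q^{-1/2})\big]. \tag{2}$$

Let $q\to\infty$ at fixed $t$, with $L$ allowed to depend on $q$. By (1) and part (a), $K(t)\to t$ if and only if $L/q^\kappa\to0$. If $L/q^\kappa\to\xi$, then $K(t)\to te^{D(t)\xi}$. The crossover lengths for $t=2,3,4,5,6$ are therefore of order $q^2,q^4,q^4,q^8,q^6$.

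The even times are the last to reach the ramp, and they fix the Thouless time.

**Corollary.** *Let $q\to\infty$ with $2\le L\le\exp(q^\theta)$, and put*
$$t_*=\frac{\ln L}{\ln(q/2)} .$$
*Then $K(t)/t\to1$ uniformly for $t_*+1\le t\le q^2/(4C_0)$, while $K(t)/t\to\infty$ uniformly over even $t$ with $2\le t\le t_*-1$.*

The rate $\ln(q/2)$ is half the decay rate of the purity found in Ref. [1].

### C. Higher moments and local relaxation

**Theorem 3.** *For each integer $M\ge1$, Theorem 1 holds with $K(t)$ replaced by $\langle|\mathrm{Tr}\,W^t|^{2M}\rangle$ and the prefactor $t$ replaced by $M!\,t^M$. Here $C_0$, $\lambda$ and $r_L$ depend on $M$.*

The phase of $\mathrm{Tr}\,W^t$ is uniform and independent of its modulus. Hence $\mathrm{Tr}\,W^t/\sqrt t$ tends to a standard complex Gaussian whenever $t/q^2\to0$ and $L\le(q^2/t)^{at}$ for a fixed $a<1/2$.

For the last result, write $\mathrm{tr}=q^{-L}\mathrm{Tr}$. Let $O$ be a traceless Hermitian operator on site $y$ with $\mathrm{tr}\,O^2=1$, and let $O(t)=W^{-t}OW^t$.

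**Theorem 4.** *Suppose that $\varepsilon\le1/2$ as in Theorem 1, and that there are at least $2t+2$ sites on each side of $y$. Then $|\langle\mathrm{tr}[O(t)O]\rangle|\le\varepsilon^t$.*

## III. Ensemble averaging

Put $z=1/q$. We label the $t$ copies of $W$ by $j\in\mathbb Z_t$, and write $c$ for the shift $j\mapsto j+1$. For a permutation $\pi$, let $|\pi|$ be the least number of transpositions with product $\pi$. Let $\mathrm{supp}\,\pi$ be the set of labels that $\pi$ moves, so that $|\mathrm{supp}\,\pi|\le2|\pi|$. The distance $d(\pi,\pi')=|\pi^{-1}\pi'|$ is invariant under left and right multiplication.

With $\Phi=W\otimes\overline W$ we have $|\mathrm{Tr}\,W^t|^2=\mathrm{Tr}[R\,\Phi^{\otimes t}]$, where $R$ shifts the $t$ copies cyclically. On one site, let $|\pi\rangle$ be the unit vector in which forward copy $j$ is maximally entangled with backward copy $\pi(j)$ for every $j$. Then $\langle\pi|\pi'\rangle=z^{d(\pi,\pi')}$ and $R|\pi\rangle=|c\pi c^{-1}\rangle$.

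A *word* $\omega$ is a possibly empty sequence of transpositions $(i_1\,j_1),\dots,(i_k\,j_k)$ with $1\le i_r<j_r\le t$ and $j_1\le\dots\le j_k$. Its length is $|\omega|=k$. We use the Weingarten formula in the following form [10,11]. For $t\le q^2$, the average of $(U_x\otimes\overline U_x)^{\otimes t}$ is the orthogonal projector onto the span of the vectors $|\pi,\pi\rangle$. It is given by the absolutely convergent series
$$\Pi_x=\sum_{\alpha,\omega}(-z^2)^{|\omega|}\,|\beta,\beta\rangle\langle\alpha,\alpha|,\qquad\beta=\alpha\delta, \tag{3}$$
where $\delta$ is the product of the word $\omega$. The number of words with given length and product $\delta$ depends only on the conjugacy class of $\delta$ [11]. We may therefore conjugate $\alpha$ and $\beta$ by a common permutation, replacing the words by a length-preserving bijection.

A *diagram* is a choice of $(\alpha_x,\omega_x)$, and hence of $\delta_x$ and $\beta_x$, for each gate. After inserting (3), a site shared by an odd gate $x$ and an even gate $x'$ contributes $z$ to the power $d(\beta_x,\alpha_{x'})+d(\beta_{x'},c^{-1}\alpha_xc)$. An end site, with its single gate $x$, contributes $z$ to the power $d(\beta_x,c^{-1}\alpha_xc)$.

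To remove the distinction between odd and even gates, we replace $\alpha_x$ by $c^{-i}\alpha_xc^{i}$ with $i=\lfloor(x-1)/2\rfloor$, and likewise $\beta_x$. In the new variables define
$$\rho_x=\beta_x^{-1}\alpha_{x+1},\qquad\sigma_x=\beta_{x+1}^{-1}c^{-1}\alpha_xc,\qquad\gamma_x=\beta_x^{-1}c^{-1}\alpha_xc .$$
Then $K(t)$ is the sum over diagrams of the *weight* $(-1)^{\sum_x|\omega_x|}z^E$, where the *cost* is
$$E=|\gamma_1|+|\gamma_n|+\sum_{x=1}^{n-1}\big(|\rho_x|+|\sigma_x|\big)+2\sum_{x=1}^n|\omega_x|. \tag{4}$$
The definitions give two identities:
$$\gamma_x=\rho_x\,\delta_{x+1}\,\sigma_x,\qquad\gamma_{x+1}=\sigma_x\,(c^{-1}\delta_xc)\,(c^{-1}\rho_xc). \tag{5}$$

The weight has two symmetries. One multiplies every $\alpha_x$ and $\beta_x$ on the left by $c$. The other is the reflection $\alpha_x\to c^{-x}\alpha_{n+1-x}c^{x}$, $\beta_x\to c^{-x}\beta_{n+1-x}c^{x}$.

We say that gate $x$ is *in phase $k$* if $\omega_x$ is empty and $\alpha_x=c^k$. A gate that is in no phase is *excited*. The $t$ leading diagrams of Ref. [1] are those with all gates in the same phase. Only the powers of $c$ commute with $c$, so an excited gate has $|\omega_x|+|\gamma_x|\ge1$. The first identity in (5) then gives
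$$\#\{\text{excited gates}\}\le\sum_x\big(|\omega_x|+|\gamma_x|\big)\le E. \tag{6}$$

The following two lemmas are proved in Appendices A and B.

**Lemma 1 (enumeration).** *There is an absolute constant $C\ge1$ such that the number of diagrams on $n$ gates with cost $m$ is at most $C^{t+n+m}\,t^{m/2}$.*

Put $F_n=K(t)/t$. Let $G_n$ be the total weight of the diagrams with gate $n$ in phase $0$. Let $H_n$ be the total weight of those with gates $1$ and $n$ both in phase $0$.

**Lemma 2 (cancellation).** *For fixed $n$ and $t$, as power series in $z$,*
$$F_n=1+O(z^t),\qquad G_n=1+O(z^t),\qquad H_n=1+O(z^{2t}).$$

Lemma 1 turns such formal statements into uniform bounds. Put $\varepsilon_0=2C^4\sqrt t\,z$, and assume from now on that $\varepsilon_0\le1/16$. Suppose that a set of diagrams on $n$ gates has total weight $S=O(z^\mu)$ as a power series, with $\mu\ge\max(t,n-2)$. The coefficients of the series do not depend on $q$, so the diagrams of cost below $\mu$ cancel exactly at every $q$. The remaining diagrams have $t+n+m\le4m$. Therefore
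$$|S|\le\sum_{m\ge\mu}(C^4\sqrt t\,z)^m\le\varepsilon_0^{\mu}. \tag{7}$$

## IV. Diagrammatic evaluation of results

### A. Decomposition into blocks

The bound (7) does not apply directly to a long chain. We therefore cut each diagram at its unexcited gates. At such a gate $\gamma_x$ is the identity and $\omega_x$ is empty, so the weight factorises.

A *block* of length $\ell\ge1$ and type $k$ is a diagram on $\ell+1$ gates whose first gate is in phase $0$, whose last gate is in phase $k$, and whose other gates are excited. Blocks of non-zero type are domain walls. Appendix C proves the following.

**Lemma 3 (domain walls).** *(a) A block of type $k$ has cost $E\ge2|c^k|+2\sum_x|\omega_x|$.*

*(b) Let $t$ be even, and let $N_j$ be the number of blocks of type $t/2$ and cost $t+j$, of any length. Then $N_0=\frac12\binom t{t/2}$. Moreover $N_j\le2^t\,t^{C'j}$ for $1\le j\le t$, with an absolute constant $C'$.*

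Since $|c^k|=t-\gcd(k,t)$, every domain wall costs at least $\kappa$.

We use the following total weights:

- $a_\ell^{(k)}$ is the weight of the blocks of length $\ell$ and type $k$, and $a_\ell=\sum_ka_\ell^{(k)}$. Note that $a_1^{(0)}=1$. We put $a_1'=a_1-1$, and $a_\ell'=a_\ell$ for $\ell\ge2$.
- $b_\ell$ is the weight of the diagrams made of $\ell$ excited gates followed by one gate in phase $0$. Thus $b_0=1$.
- $t\,s_n$ is the weight of the diagrams made of $n$ excited gates.

Define $Z_0=1$ and $Z_i=\sum_{\ell=1}^ia_\ell Z_{i-\ell}$. Using the two symmetries of Sec. III,
$$G_n=\sum_{\ell\le n-1}b_\ell Z_{n-1-\ell},\qquad F_n=s_n+\sum_{\ell+\ell'\le n-1}b_\ell\, b_{\ell'}\,Z_{n-1-\ell-\ell'}. \tag{8}$$

We now find the order in $z$ of each piece. The quantity $H_{\ell+1}$ is a sum over sequences of blocks with total length $\ell$ whose types add to zero modulo $t$. A sequence that contains a domain wall contains at least two, so it has order at least $2\kappa\ge2t$.

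Let $\ell\ge2$, and suppose inductively that $a_i^{(0)}=O(z^{2t})$ for $2\le i<\ell$. Then $H_{\ell+1}=1+a_\ell^{(0)}+O(z^{2t})$, and Lemma 2 gives
$$a_\ell^{(0)}=O(z^{2t})\qquad(\ell\ge2). \tag{9}$$

It follows that $a_\ell'=O(z^\kappa)$ and $Z_i=1+O(z^\kappa)$. By Lemma 2 and induction, the first equation in (8) gives $b_\ell=O(z^t)$ for $\ell\ge1$. The second then gives $s_n=O(z^t)$. Combining these orders with (6) and (7), we obtain for $\ell\ge1$
$$|a_\ell'|\le\varepsilon_0^{\max(\kappa,\ell-1)},\qquad|b_\ell|\le\varepsilon_0^{\max(t,\ell)},\qquad|s_n|\le\varepsilon_0^{\max(t,n)}. \tag{10}$$

### B. Spectral form factor

We now prove Theorem 1. For any integer $\mu\ge0$,
$$\sum_{i\ge0}4^i\varepsilon_0^{\max(\mu,i)}\le2(4\varepsilon_0)^\mu. \tag{11}$$
Hence $\eta\equiv\sum_\ell4^{\ell-1}|a_\ell'|$ satisfies $\eta\le2(4\varepsilon_0)^\kappa\le1/8$.

The continuous map $\lambda\mapsto1+\sum_\ell a_\ell'\lambda^{1-\ell}$ sends $[1-\eta,1+\eta]$ into itself. Let $\lambda$ be a fixed point, so that $\sum_\ell a_\ell\lambda^{-\ell}=1$. Since $|\lambda^{1-\ell}-1|\le(\ell-1)2^\ell\eta\le4^{\ell-1}\eta$, we have
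$$|\lambda-1|\le\eta,\qquad\Big|\lambda-1-\sum_\ell a_\ell'\Big|\le\eta^2. \tag{12}$$

Put $\widetilde Z_i=Z_i\lambda^{-i}$ and $T_j=\sum_{\ell>j}a_\ell\lambda^{-\ell}$. Then $T_0=1$, and
$$\sum_{j\ge1}|T_j|\le\sum_\ell(\ell-1)2^\ell|a_\ell'|\le\eta .$$
The generating function $\sum_i\widetilde Z_iy^i$ is the reciprocal of $1-\sum_\ell a_\ell\lambda^{-\ell}y^\ell=(1-y)\sum_jT_jy^j$. Therefore $\sum_{j=0}^iT_j\widetilde Z_{i-j}=1$ for every $i$. By induction, $|\widetilde Z_i-1|\le2\eta$ for all $i$.

Finally, divide the expression for $F_n$ in (8) by $\lambda^{n-1}$. The term $\ell=\ell'=0$ becomes $\widetilde Z_{n-1}$. The other terms are controlled by $\lambda\ge1/2$ and the bounds
$$\sum_{\ell\ge1}2^\ell|b_\ell|\le2(4\varepsilon_0)^t,\qquad 2^n|s_n|\le(4\varepsilon_0)^t ,$$
which follow from (10) and (11). Since $n-1=L-2$ and $\lambda^{-2}=1+O(\eta)$, we get
$$F_n=\lambda^L\big[1+O\big((4\varepsilon_0)^t\big)\big]$$
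with an absolute implied constant. Taking $C_0$ sufficiently large gives (1). ∎

### C. Thouless length and Thouless time

*Proof of Theorem 2(a).* At fixed $t$, Eqs. (10) and (12) show that
$$\lambda-1=\sum_{\ell\le\kappa+1}a_\ell'+O_t(z^{\kappa+1}).$$
Because $\kappa<2t$, Eq. (9) shows that blocks of type $0$ contribute nothing at order $z^\kappa$. By Lemma 3(a), a domain wall of cost $\kappa$ has only empty words, so its weight is $+z^\kappa$. Thus $D(t)$ is the number of these walls. It is positive because the block of length $1$ and type $t/p$ is one of them. ∎

*Proof of Theorem 2(b).* Split $\sum_\ell a_\ell'$ into the blocks of type $t/2$ with cost at most $2t$, and a remainder. For each $\ell$, the remainder consists of blocks of type $0$, blocks of cost above $2t$, and blocks with $\gcd(k,t)\le t/3$. By (6), (9) and Lemma 3(a), its order is at least $\max(4t/3,\ell-1)$. Equations (7), (11) and (12) give
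$$\lambda-1=\sum_{j=0}^tN_j'z^{t+j}+O\big((4\varepsilon_0)^{4t/3}\big),\qquad N_0'=N_0,\quad|N_j'|\le N_j .$$

For $t\le q^{1/10}$ and large $q$ we have $(4\varepsilon_0)^{4/3}\le q^{-5/4}$. The error term is then $O(q^{-t-1/2})$.

Since $N_0\ge2^t/(2t+2)$, the terms with $j\ge1$ have total size at most $(2t+2)\sum_{j\ge1}(t^{C'}/q)^j$ relative to the term $j=0$. This is $O(q^{-1/2})$ for $t\le q^\theta$, provided $(C'+1)\theta\le1/2$. ∎

*Proof of the Corollary.* As a function of real $t$, the quantity $\varepsilon^t=(C_0t/q^2)^{t/2}$ decreases while $\varepsilon\le1/2$. Hence $r_L\to0$ and $\lambda\to1$ uniformly, and it remains to estimate $L(\lambda-1)$.

For $t\le q^\theta$ and large $q$ we have $\varepsilon\le q^{-3/4}$. Then $|\lambda-1|\le(2/q)^t$, by (2) for even $t$ and by $\kappa\ge4t/3$ for odd $t$. If also $t\ge t_*+1$, this gives $L|\lambda-1|\le2/q$.

For $t>q^\theta$, monotonicity gives $L|\lambda-1|\le\exp(q^\theta)\,q^{-3q^\theta/4}\to0$.

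For even $t\le t_*-1$ we have $t\le q^\theta$, and (2) gives $L(\lambda-1)\ge q/(8t+8)\to\infty$. ∎

Theorems 3 and 4 follow by the same methods, and are proved in Appendices D and E.

## V. Summary and outlook

We have shown that the form factor of the Haar-random Floquet chain is the partition function of a dilute gas of domain walls and other excitations, each with weight exponentially small in $t$. The description holds for chains of any length, and at large $q$ it identifies where the random-matrix result of Ref. [1] begins to apply. The cheapest wall separates pairings that differ by a shift of $t/p$, which explains the dependence on the prime factors of $t$.

The results have three main restrictions. First, we have not computed $C_0$, and the theorems say nothing about small $q$. Second, the expansion (3) diverges for $t>q^2$, so the rest of the ramp, up to the Heisenberg time $q^L$, requires other methods. Third, the decomposition into blocks uses the geometry of an open chain. It would be interesting to extend the argument to higher dimensions, and to circuits with a conserved density, where the Thouless time is expected to grow as a power of $L$.

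## Appendix A: Enumeration of diagrams

We prove Lemma 1 by building a diagram from left to right. The idea is that a label can be chosen freely only when a new excitation is created, and that creating one costs at least two powers of $z$.

**1. Setup.** By reflection we may assume $|\gamma_1|\le|\gamma_n|$, at the price of a factor $2$. Put
$$m_0=2|\gamma_1|+2|\omega_1|,\qquad m_x=|\rho_x|+|\sigma_x|+2|\omega_{x+1}|\quad(1\le x<n).$$
Then $\sum_xm_x\le m$. We fix these numbers, in one of at most $2^{m+n}$ ways. Below, a factor whose exponent is zero is read as $1$.

On a given set of $a\ge1$ labels, the generating functions of permutations and of words, by length, are $\prod_{i<a}(1+iy)$ and $\prod_{i<a}(1-iy)^{-1}$. Taking $y=1/(2a)$ shows that
$$\#\{(\pi,\omega)\text{ on these labels}:|\pi|+|\omega|\le k\}\le3^a(2a)^k. \tag{A1}$$

We will also use an elementary fact: *a label that is moved by exactly one factor of a product of permutations is moved by the product.*

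**2. Loads and runs.** Fix $1\le x<n$. For a label $j$, let $u\in\{0,1,2\}$ count how many of $\rho_x,\sigma_x$ move $j$. Let $v$ count the letters of $\omega_{x+1}$ that move $j$. We call $u/2+v$ the *load* of $j$ at step $x$. The loads add up to at most $m_x$.

Let $A_x$ be the set of labels with positive load, so that $|A_x|\le2m_x$. The first identity in (5) shows that $\mathrm{supp}\,\gamma_x\subseteq A_x$. Together with the elementary fact, it also shows that
$$u+v\ge2\qquad\text{for }j\in A_x\setminus\mathrm{supp}\,\gamma_x. \tag{A2}$$
Let $m_x'$ be the total load outside $\mathrm{supp}\,\gamma_x$, and $m_x''$ the total load on it. Then $m_x'+m_x''\le m_x$.

A *run* is a connected component of $A_x$, where $j$ is adjacent to $j\pm1$. A run is *new* if it is disjoint from
$$B_x=\mathrm{supp}\,\gamma_x\ \cup\ \mathrm{supp}\,\delta_x\ \cup\ (\mathrm{supp}\,\delta_x-1).$$
The set $B_x$ is determined by gate $x$, and $|B_x|\le2m_x+2m_{x-1}$. Let $\nu_x$ be the number of new runs. By (A2), every label in a new run has load at least $1$, so $\nu_x\le m_x$.

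**3. The cost of a new run.** We claim that
$$2\nu_x\le m_x'+m_{x+1}''\qquad(1\le x\le n-2). \tag{A3}$$
A new run with two or more labels contributes at least $2$ to $m_x'$.

Now consider a new run $\{j\}$, and use the second identity in (5). The factor $c^{-1}\delta_xc$ fixes $j$ and $j-1$, because $j\notin B_x$. The factor $\sigma_x$ fixes $j-1$, and the factor $c^{-1}\rho_xc$ fixes $j$, because $j\pm1\notin A_x$. Hence $\gamma_{x+1}$ moves $j$ if $\sigma_x$ moves $j$, and it moves $j-1$ if $\rho_x$ moves $j$.

The labels $j-1$ and $j$ therefore contribute at least $u/2$ to $m_{x+1}''$. Adding the load $u/2+v$ at step $x$ gives $u+v\ge2$. The pairs $\{j-1,j\}$ belonging to different one-element runs are disjoint. This proves (A3).

The function $f(\nu)=\nu\ln(1+t/\nu)$, with $f(0)=0$, is increasing and concave, and hence subadditive. So (A3) gives
$$\sum_{x=1}^{n-2}f(\nu_x)\le\sum_{x=1}^{n-1}\big[f(m_x'/2)+f(m_x''/2)\big]\le\sum_{x=1}^{n-1}2f(m_x/4).$$
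Since $\binom t\nu\le e^{\nu+f(\nu)}$, we conclude that
$$\prod_{x=1}^{n-2}\binom t{\nu_x}\le e^m\prod_{x=1}^{n-1}\Big(1+\frac{4t}{m_x}\Big)^{m_x/2}. \tag{A4}$$

**4. Counting.** Fix a sequence $(\nu_x)$ that occurs for some diagram with the given $(m_x)$. There are at most $\prod_x(m_x+1)\le2^m$ such sequences, and each satisfies (A4).

*The first gate.* By (A1), there are at most $3^t(2t)^{m_0/2}$ choices of $(\gamma_1,\omega_1)$. The equation $\alpha_1^{-1}c^{-1}\alpha_1c=\delta_1\gamma_1$ then has at most $t$ solutions $\alpha_1$.

*The set $A_x$, given gates $1,\dots,x$.* For $x=n-1$ we use the trivial bound $2^t$. For $x\le n-2$, first choose one label in each new run. Every run now meets $B_x$ or contains a chosen label. We can therefore recover $A_x$ by testing each label of $B_x$ for membership, and then testing the neighbours of each member found. This takes at most $|B_x|+2|A_x|$ binary tests. The number of choices is thus at most $\binom t{\nu_x}2^{6m_x+2m_{x-1}}$.

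*Gate $x+1$, given $A_x$.* Specify which of $\rho_x,\sigma_x$ is shorter, and choose it together with $\omega_{x+1}$. Their combined length is at most $m_x/2$. The first identity in (5) determines the other permutation, and $\alpha_{x+1}=\beta_x\rho_x$. By (A1), there are at most $2\cdot18^{m_x}\min(m_x,t)^{m_x/2}$ choices.

Multiply these bounds, and use (A4) together with $\min(m_x,t)(1+4t/m_x)\le5t$. The total is at most $C^{t+n+m}t^{m/2}$ for an absolute constant $C$. ∎

## Appendix B: Cancellation below order $q^{-t}$

We prove Lemma 2. Here $n$ and $t$ are fixed and $q\to\infty$. This suffices, since $F_n$, $G_n$ and $H_n$ are convergent power series in $z$.

**1. Two projectors.** Let $\Pi_0$ and $\Pi_{n+1}$ be the averages of $(U\otimes\overline U)^{\otimes t}$ over one-site unitaries on sites $1$ and $n+1$, respectively. They commute with all the $\Pi_x$, and they are absorbed by $\Pi_1$ and $\Pi_n$. Let $P_1$ and $P_2$ be the products of the $\Pi_x$ over odd and even $x$, respectively, in the range $0\le x\le n+1$. Both are orthogonal projectors that commute with $R$, and
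$$\langle\Phi^{\otimes t}\rangle=P_2P_1,\qquad K(t)=\mathrm{Tr}[RP_2P_1].$$

We *pin* the right end by replacing $\Pi_n$ and $\Pi_{n+1}$ with the projectors onto $|\mathrm{id},\mathrm{id}\rangle$ and $|\mathrm{id}\rangle$. Equivalently, we replace the factor $U_n\otimes\overline U_n$ in $\Phi$ by the completely depolarising channel on its two sites. The left end is pinned in the same way. By (3), $\mathrm{Tr}[RP_2P_1]$ equals $G_n$ when the right end is pinned, and equals $H_n$ when both ends are pinned.

In all three cases, the range of $P_1$ is spanned by product vectors labelled by one permutation $\pi_x$ for each odd $x$, with $\pi_x=\mathrm{id}$ at pinned positions. We call these *odd vectors*, and define even vectors for $P_2$ similarly. The size of each family is independent of $q$, and its Gram matrix tends to the identity. An odd vector and an even vector have overlap $z^\Lambda$, where
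$$\Lambda=\sum_{x=0}^nd(\pi_x,\pi_{x+1}).$$

Call a label $j$ *frozen* in an odd vector if $\pi_x(j)$ has the same value for all odd $x$. When an end is pinned, we also require this value to be $j$.

Suppose that no label is frozen. Then, for every even vector and every $j$, the sequence $\pi_0(j),\dots,\pi_{n+1}(j)$ changes at least once. It changes at least twice if both ends are pinned. A step of distance $d$ changes at most $2d$ values. Hence $\Lambda\ge\Lambda_0$, where $\Lambda_0=t$ if both ends are pinned and $\Lambda_0=t/2$ otherwise. The image of such an odd vector under $P_2$ therefore has norm $O(z^{\Lambda_0})$.

Now let $Q$ be an orthogonal projector that commutes with $P_1$ and $P_2$ and annihilates every odd vector with a frozen label. Put $X=QP_2P_1$. By the previous paragraph, its Hilbert–Schmidt norm satisfies
$$\|X\|_2=O(z^{\Lambda_0}). \tag{B1}$$
For $S=R$ or $S=1$, the unitary $S$ commutes with $P_1$. Therefore
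$$|\mathrm{Tr}[SQP_2P_1]|=|\mathrm{Tr}[SX^\dagger X]|\le\|X\|_2^2=O(z^{2\Lambda_0}). \tag{B2}$$

**2. Pinned chains.** View $\Phi$ as a map on operators, and let $\Delta$ be the orthogonal projector onto the identity operator. Every unitary or depolarising channel $\Psi$ satisfies $\Psi\Delta=\Delta\Psi=\Delta$. Hence
$$\mathrm{Tr}\,\Phi^t=1+\mathrm{Tr}\,[(1-\Delta)\Phi]^t, \tag{B3}$$
and $Q=(1-\Delta)^{\otimes t}$ commutes with $P_1$ and $P_2$. If $j$ is frozen in an odd vector, then copy $j$ is proportional to the identity operator, so $Q$ annihilates the vector. The average of (B3) is $1+\mathrm{Tr}[RQP_2P_1]$. Equation (B2) now gives the claims for $G_n$ and $H_n$.

**3. The unpinned chain.** Let $N=q^L\ge2t$. We say that an irreducible character of $U(N)$ has *size* $s$ if the positive entries of its highest weight sum to $s$ and the negative entries sum to $-s$. We claim that
$$|\mathrm{Tr}\,W^t|^2=t+\sum_{i=1}^{t^2}\pm\chi_i(W), \tag{B4}$$
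where each $\chi_i$ has size $t$.

To see this, use the Weyl character formula, and start from the Vandermonde determinant with exponents $0,\dots,N-1$. Multiplication by $\mathrm{Tr}\,W^{\pm t}$ shifts one exponent by $\pm t$ in all possible ways, and terms with a repeated exponent vanish. Multiplication by $\mathrm{Tr}\,W^{-t}$ must lower one of the $t$ lowest exponents. Multiplication by $\mathrm{Tr}\,W^t$ then either restores that exponent or raises one of the $t$ highest. The first option gives the constant $t$, and the second gives the characters in (B4).

Let $\chi$ have size $t$, and put $V=\mathbb C^N\otimes\overline{\mathbb C^N}$. The representation $\chi$ occurs in $V^{\otimes t}$, since its highest weight is the sum of a highest weight of $(\mathbb C^N)^{\otimes t}$ and one of the conjugate space. It does not occur in $V^{\otimes(t-1)}$, where the positive entries of every weight sum to at most $t-1$.

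Let $Q$ project onto the $\chi$-isotypic part of $V^{\otimes t}$. It commutes with the action of $U(N)$, and hence with $P_1$ and $P_2$. In an odd vector with a frozen label, one forward copy is paired with the same backward copy at every site. That pair is invariant under $U(N)$. The vector therefore lies in a subrepresentation isomorphic to $V^{\otimes(t-1)}$, and $Q$ annihilates it.

Finally, $\mathrm{Tr}[QP_2P_1]$ equals $\langle\chi(W)\rangle$ times the multiplicity of $\chi$, which is at least one. Equation (B2) gives
$$\langle\chi(W)\rangle=O(z^t)\qquad\text{for every }\chi\text{ of size }t. \tag{B5}$$
Together with (B4), this proves the claim for $F_n$. ∎

## Appendix C: Domain walls

We prove Lemma 3. Given a block of length $\ell$ and type $k$, form the two paths
$$(u_x)=\beta_1,\ \alpha_2,\ c\beta_3c^{-1},\ c\alpha_4c^{-1},\dots,\qquad(v_x)=\alpha_1,\ c\beta_2c^{-1},\ c\alpha_3c^{-1},\ c^2\beta_4c^{-2},\dots$$
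The conjugating power of $c$ is $\lfloor(x-1)/2\rfloor$ for $u_x$ and $\lfloor x/2\rfloor$ for $v_x$. Both paths run from the identity to $c^k$. Their step lengths are $|\rho_1|,|\sigma_2|,|\rho_3|,\dots$ and $|\sigma_1|,|\rho_2|,|\sigma_3|,\dots$, respectively. The triangle inequality and (4) give part (a).

For part (b), put $h=t/2$. The permutation $c^h$ swaps the two members of each pair $\{s,s+h\}$, and we index the pairs by $s\in\mathbb Z_h$. In a block of type $h$ and cost $t+j$, each path has length at most $h+j$, and $\sum_x|\omega_x|\le j/2$.

**1. Regular pairs.** Write each step $u_x^{-1}u_{x+1}$ as a shortest product of transpositions, by some fixed rule. Regard these transpositions as the edges of a multigraph on the labels. Their ordered product is $c^h$, so each connected component is a union of pairs.

Call a pair *regular* if it forms a component with exactly one edge. Any other component, with $i$ pairs and $e$ edges, has $e\ge\max(2,2i-1)$, and so $e\le3(e-i)$. The sum of $e-i$ over all components is at most $j$. Thus at most $3j$ edges lie outside the regular pairs. We call these edges irregular.

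For a regular pair $s$, let $X(s)\in\{1,\dots,\ell\}$ be the step at which its edge occurs. Then $u_x$ fixes both labels of the pair for $x\le X(s)$, and swaps them for $x>X(s)$. Define $Y(s)$ in the same way from the path $v$.

**2. Matching the paths.** The permutations $\alpha_x$ and $\beta_x$ agree outside $\mathrm{supp}\,\delta_x$. So $v_x$ agrees with $u_x$ for odd $x$, and with $cu_xc^{-1}$ for even $x$, apart from some exceptional labels. The words determine these labels, and there are at most $2\sum_x|\omega_x|\le j$ of them in total.

Consequently, for all but $O(j)$ values of $s$, the numbers $Y(s)$, $X(s)$ and $Y(s+1)$ are defined and satisfy
$$\begin{aligned}x>Y(s)&\iff x>X(s)&&\text{for all odd }x,\\ x>X(s)&\iff x>Y(s+1)&&\text{for all even }x.\end{aligned} \tag{C1}$$
Regard an integer $X$ as the edge $\{X,X+1\}$ of $\mathbb Z$. Then (C1) says that $Y(s)$ and $X(s)$ share their even endpoint, and that $X(s)$ and $Y(s+1)$ share their odd endpoint.

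**3. The case $1\le j\le t$.** By (6), $\ell\le2t+1$. Specify $\ell$, the words, and the ordered lists of irregular edges with the steps at which they occur. There are $t^{O(j)}$ choices, and they determine which pairs are regular.

Next specify the defined terms of the sequence $Y(0),X(0),Y(1),X(1),\dots$ in order. By (C1), each term has at most two possible values, apart from $O(j)$ terms that have at most $\ell$. These data determine both paths, and hence the block. Thus $N_j\le2^tt^{C'j}$.

**4. The case $j=0$.** All words are empty, all pairs are regular, and (C1) holds for every $s$. The edges $Y(0),X(0),Y(1),\dots$ therefore form a closed nearest-neighbour walk of $t$ steps on $\mathbb Z$, starting at an odd vertex. The interior gates of a block are excited, so the walk has minimum $1$ and maximum $\ell+1$.

Conversely, any such walk defines two paths of length $h$, and (C1) ensures that $\alpha_x=\beta_x$. At each interior gate some but not all pairs are swapped, so the gate is excited. The result is a block of cost $t$.

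There are $\binom th$ closed walks of $t$ steps with minimum $1$. Advancing the starting point by one step is a bijection that changes its parity. Hence $N_0=\frac12\binom th$. ∎

## Appendix D: Higher moments

To prove Theorem 3, use $Mt$ labels and let $c$ consist of $M$ cycles of length $t$. The expansion of Sec. III then computes $\langle|\mathrm{Tr}\,W^t|^{2M}\rangle$. The phases, and the types of blocks, are now the elements $g$ of the centraliser of $c$. There are $M!\,t^M$ of them, and left multiplication by any of them preserves the weight. We normalise $F_n$ and $s_n$ by this number. Three inputs need to be checked.

*Enumeration.* Appendix A applies with $Mt$ labels if $j\pm1$ is read as $c^{\pm1}(j)$. The equation for $\alpha_1$ has at most $M!\,t^M$ solutions. So Lemma 1 holds with a constant that depends on $M$.

*Cancellation.* For pinned chains, expand the $M$th power of (B3). The term of degree $i\ge1$ in $\mathrm{Tr}\,[(1-\Delta)\Phi]^t$ is estimated by (B2) with $it$ copies. It is $O(z^{it})$ with one pinned end, and $O(z^{2it})$ with two.

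For the unpinned chain, repeat the derivation of (B4) with $M$ lowering steps followed by $M$ raising steps. For large $N$ this gives a combination of characters of sizes $0,t,\dots,Mt$. The number of terms and their coefficients are bounded independently of $N$. The coefficient of the trivial character is the Haar moment $M!\,t^M$ [12]. A character of size $it$ has average $O(z^{it})$, by (B5) with $it$ copies. So Lemma 2 holds.

*Domain walls.* The proof of Lemma 3(a) shows that a block of type $g$ costs at least $2|g|$. If $g\ne\mathrm{id}$ preserves every cycle of $c$, it rotates one of them non-trivially, and $2|g|\ge\kappa$. Otherwise it moves at least $2t$ labels, and $2|g|\ge2t>\kappa$.

Sections IV A and IV B now apply, with the sum of the types replaced by their product. ∎

## Appendix E: Relaxation of local observables

We prove Theorem 4. Let $\Delta_y$ be the orthogonal projector onto operators supported on site $y$. The ensemble is invariant under conjugation by a unitary on that site, and such unitaries act irreducibly on its traceless operators. Hence
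$$(q^2-1)\,\langle\mathrm{tr}[O(t)O]\rangle=\langle\mathrm{Tr}[(\Delta_y-\Delta)\Phi^t]\rangle\equiv J .$$

In $t$ periods an operator spreads by at most $2t$ sites in each direction. Without changing $J$, we may therefore shorten the chain to $n\le4t+5$ gates, starting at an odd gate, and pin both ends outside this region.

With $Q=(1-\Delta)^{\otimes t}$, we then have $J=\mathrm{Tr}[R\,\Delta_y\,QP_2P_1]$, where $\Delta_y$ acts on the last copy. The rank of $P_1$ is bounded independently of $q$, so (B1) gives $J=O(z^t)$ at fixed $t$.

Next expand $J+1=\langle\mathrm{Tr}[\Delta_y\Phi^t]\rangle$ using (3). Each term has the form $\pm z^{E'}$. Its network has a depolarising channel between the last period and the first at every site except $y$.

Insert this channel at $y$ as well. The result is a diagram for $t+1$ periods, in which the extra label is fixed by every permutation and absent from every word (before the change of variables in Sec. III). Let $E$ be its cost. The insertion supplies a factor $1/q$ and changes the number of index loops by at most one, so $E-2\le E'\le E$.

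By Lemma 1, the number of terms with $E'=m$ is therefore at most $C_1^{t+m}t^{m/2+1}$, for an absolute constant $C_1$. Since $J=O(z^t)$, the terms with $m<t$ sum to $1$. Summing the others as in (7) gives $|J|\le t\,\varepsilon^t$, once $C_0$ is large enough. Since $t\le q^2-1$, the theorem follows. ∎
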